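\documentclass[11pt,a4paper]{scrartcl}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\usepackage[colorlinks]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\abs}[1]{\left\vert #1\right\vert}
\newcommand{\norm}[1]{\left\Vert #1\right\Vert}
\DeclareMathOperator{\lev}{lev}

\newtheorem{definition}{Definition}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{corollary}[definition]{Corollary}

\begin{document}
\title{On the Role of the Fuzzifier in Coresets for Fuzzy $K$-Means}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

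\begin{abstract}
The fuzzy $K$-means cost depends on a parameter $m>1$, the fuzzifier.
The known bound on the size of coresets for this cost grows like $K^{\Theta(m)}$.
We show that the correct dependence on $m$ is linear.
For $K\ge2$ and $m\ge m_0$, where $m_0>1$ is any constant, the worst-case number of input points needed in an $\epsilon$-coreset is $Km/\epsilon+K/\epsilon^2$, up to factors poly-logarithmic in $Km/\epsilon$.
One subset of this size serves all fuzzifiers in $[m_0,m]$ at once.
It can be computed in polynomial time and maintained in a stream.
The term $Km/\epsilon$ is necessary already on the real line.
\end{abstract}

\section{Introduction}

A hard clustering puts every data point into one cluster, whereas a soft clustering distributes it over several.
In the fuzzy $K$-means problem \cite{dunn,bezdek}, the softness is governed by a single number $m>1$, the \emph{fuzzifier}.
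As $m$ tends to $1$, a point pays its squared distance to the nearest mean, as in $K$-means.
As $m$ grows, its normalized cost tends to the geometric mean of its squared distances to all means.
There is no canonical value of $m$.
It has to be adapted to the data \cite{dembele}, and the power $K$-means method varies it during the optimization \cite{xulange}.

A coreset is a small weighted set on which every solution costs about as much as on the input.
For $K$-means, the early constructions \cite{hpm,chen} have been improved to size $\tilde\cO(\min\{K^{3/2}\epsilon^{-2},K\epsilon^{-4}\})$ \cite{clss,clsss}.
There are lower bounds of $\Omega(K\epsilon^{-2})$ \cite{clss} and, for $\epsilon\in\Omega(K^{-1/4})$, of $\Omega(K\epsilon^{-4})$ \cite{hlw}.

Coresets for fuzzy $K$-means were introduced by Bl\"omer, Brauer, and Bujna \cite{bbb}.
For $N$ points in $\R^D$ and failure probability $\delta$, they obtain the size
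\[ \cO\left(\log(N)\log(\log(N))^2\,\epsilon^{-3}DK^{4m-1}\log(\delta^{-1})\right). \]
They treat $m$ as a constant.
It enters the exponent because their analysis compares the fuzzy cost with the $K$-means cost, and the two can differ by a factor of $K^{m-1}$.
We know of no better published bound, and of no lower bound in terms of $m$.
So we ask how the size of a coreset really depends on the fuzzifier, and whether the fuzzifier has to be chosen before the data is compressed.

Coresets for a whole family of objectives have been studied for hard clustering, for a range of powers of the distance \cite{oneshot} and for ordered weighted costs \cite{ordered}.
In both cases a point pays only for its nearest mean, so these results do not cover our question.

\subsection{Our Result}

Fix $m_0>1$.
In Section~\ref{sec:upper} we construct, for any $m_1\ge m_0$, a subset of size
\[ \tilde\cO\left(\frac{Km_1}{\epsilon}+\frac{K}{\epsilon^2}\right) \]
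that is an $\epsilon$-coreset for all $m\in[m_0,m_1]$ simultaneously (Theorem~\ref{thm:upper}).
The size is independent of $N$, $D$, and the input weights.
In Section~\ref{sec:lower} we show that both terms are necessary, even for the single fuzzifier $m_1$ (Theorem~\ref{thm:lower}).
Thus, up to logarithmic factors, the fuzzifier has no effect on the size until it reaches $1/\epsilon$, and a linear effect afterwards.
Section~\ref{sec:appl} treats applications.

Our proof never compares with the $K$-means cost.
We regard the fuzzy cost of a point as a negative power of a potential generated by the means.
By the metric Ramsey theorem \cite{mn}, half of the input is close to a tree.
There, a comparison principle bounds the costs arising at the locations of the means by the average cost.
The linear dependence on $m$ comes from the fact that changing a potential by a factor $1+1/m$ changes all costs by only a constant factor.

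Several ingredients are borrowed.
Rings are due to Chen \cite{chen}, and rings at the scale of a mean are also treated separately in \cite{uniform}.
Removing points in rounds, and rounding subject to linear constraints, are standard in discrepancy theory \cite{matousek}.
Lemmas~\ref{lem:comparison} and~\ref{lem:reference} are tree versions of classical principles of potential theory \cite{safftotik} and of the constrained energy problem \cite{dragnev}.

\section{Preliminaries}

A data set $(X,w)$ consists of a finite set $X\subset\R^D$ and positive real weights $w$.
Runtimes count operations on real numbers, including powers, logarithms, and rounding, at unit cost.

\begin{definition}[Fuzzy $K$-means]
Let $m>1$ and let $M\subset\R^D$ be a set of means with $1\le\abs M\le K$.
The cost of $M$ is
\[ \phi_m(X,w,M)=\min_r\sum_{x\in X}w(x)\sum_{\mu\in M}r(x,\mu)^m\norm{x-\mu}^2, \]
where $r$ ranges over all non-negative functions with $\sum_{\mu\in M}r(x,\mu)=1$ for every $x\in X$.
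\end{definition}

We always write $q=m-1$.
Inserting the optimal memberships \cite{bezdek} gives
\begin{equation}\label{eq:cost}
\phi_m(X,w,M)=\sum_{x\in X}w(x)f(x),\qquad f(x)=\Big(\sum_{\mu\in M}\norm{x-\mu}^{-2/q}\Big)^{-q},
\end{equation}
with $f(x)=0$ for $x\in M$.
We use the following property of expressions of this form throughout.
If every distance changes by a factor of at most $\vartheta$, then the value changes by a factor of at most $\vartheta^2$, whatever $q$ is.

\subsection{Ultrametrics}

A metric $\rho$ is an ultrametric if $\rho(x,z)\le\max\{\rho(x,y),\rho(y,z)\}$ for all $x,y,z$.
Any two balls of an ultrametric are nested or disjoint.
We need the following special case of a theorem of Mendel and Naor.

\begin{theorem}[{\cite[Theorem 1.1 and Section 4]{mn}}]\label{thm:ramsey}
Given a set $X\subset\R^D$ of $n\ge2$ points, one can compute in expected polynomial time a set $X_0\subseteq X$ with $\abs{X_0}\ge n/2$ and an ultrametric $\rho$ on $X_0$ with $\norm{x-y}\le\rho(x,y)\le\Lambda\norm{x-y}$, where $1\le\Lambda\in\cO(\log n)$.
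\end{theorem}

\subsection{Random Signs}

Let $\eta_1,\dots,\eta_k$ be independent uniform signs.
For a bounded set $T\subset\R^k$ let $Z(T)=\sup_{t\in T}\abs{\sum_i\eta_it_i}$.

\begin{theorem}[{\cite[Theorem 4.12]{lt}, \cite{mcdiarmid}}]\label{thm:signs}
\leavevmode
\begin{enumerate}
\item[(a)] If $\psi_1,\dots,\psi_k:\R\to\R$ are $1$-Lipschitz and vanish at $0$, then
$\E Z(\{(\psi_i(t_i))_i\mid t\in T\})\le2\,\E Z(T)$.
\item[(b)] If $T\subseteq[-1,1]^k$ and $y>0$, then $\Pr(Z(T)>\E Z(T)+y)\le e^{-y^2/(2k)}$.
\end{enumerate}
\end{theorem}

\section{Coresets for a Range of Fuzzifiers}\label{sec:upper}

We use the coreset notion of \cite{bbb}, except that weights need not be integers.

\begin{definition}[Coreset]
A data set $(S,w_S)$ is an $\epsilon$-coreset of $(X,w)$ for the fuzzifier $m$ if $\phi_m(S,w_S,M)\in[1\pm\epsilon]\,\phi_m(X,w,M)$ for every set $M$ of at most $K$ means.
\end{definition}

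In this section $m_0>1$ is fixed.
All constants may depend on $m_0$, and on nothing else.

\begin{theorem}\label{thm:upper}
There are a constant $\mathbf C$ and an algorithm that, given a data set $(X,w)$ of $N$ points in $\R^D$, $K\ge1$, $m_1\ge m_0$, and $\epsilon,\delta\in(0,1/2)$, computes a data set $(S,w_S)$ with $S\subseteq X$ and
\[ \abs S\le\mathbf C\left(\frac{Km_1}{\epsilon}+\frac K{\epsilon^2}\right)\ln^{\mathbf C}\left(\frac{Km_1}{\epsilon\delta}\right). \]
With probability at least $1-\delta$, it is an $\epsilon$-coreset of $(X,w)$ for all $m\in[m_0,m_1]$ simultaneously.
The expected runtime is $D\cdot N^{\cO(1)}$.
\end{theorem}

\subsection{From a Reduction Step to a Coreset}

It suffices to remove a small fraction of the points at a time.

\begin{lemma}[reduction]\label{lem:reduce}
There are a constant $\mathbf c$ and an algorithm with the following property.
Let $(X,w)$ have $n\ge2$ points, let $\ell=\ln(n/\delta)$, and assume $n\ge\mathbf cKm_1\ell^{\mathbf c}$.
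In expected time $D\cdot n^{\cO(1)}$, the algorithm computes weights $w'\ge0$ on $X$ that vanish on at least $n/\ell^{\mathbf c}$ points.
With probability at least $1-\delta/n^2$, for all $m\in[m_0,m_1]$ and all sets $M$ of at most $K$ means,
\[ \abs{\phi_m(X,w',M)-\phi_m(X,w,M)}\le\ell^{\mathbf c}\left(\sqrt{\frac Kn}+\frac{Km_1}n\right)\phi_m(X,w,M). \]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $n^*$ be the claimed size bound.
While more than $n^*$ points remain, apply Lemma~\ref{lem:reduce} and delete the points of weight zero.
For large $\mathbf C$, the assumption of the lemma holds for all $n>n^*$.
Since $n$ decreases strictly, the failure probabilities sum to at most $\delta$.

Let $\ell_j=\ln(2^{j+1}/\delta)$.
There are $\cO(\ell_j^{\mathbf c})$ rounds with $2^j\le n<2^{j+1}$.
Hence the relative errors of all rounds sum to at most
\[ \sum_{j:\,2^{j+1}>n^*}\cO(\ell_j^{2\mathbf c})\left(\sqrt{\frac K{2^j}}+\frac{Km_1}{2^j}\right)
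\le\cO\left(\ln^{2\mathbf c}\frac{n^*}\delta\right)\left(\sqrt{\frac K{n^*}}+\frac{Km_1}{n^*}\right). \]
For large $\mathbf C$ this is at most $\epsilon/2$.
So every cost changes by a factor in $[1-\epsilon/2,e^{\epsilon/2}]\subseteq[1\pm\epsilon]$.
\end{proof}

\subsection{The Reduction Step}

We write $\alpha\lesssim\beta$ for $\alpha\le\ell^{\cO(1)}\beta$.
Let $\cQ$ be the set of all numbers $(m_0-1)(1+1/\ln n)^i$, $i=0,1,\dots$, that do not exceed $m_1-1$.
Set
\[ b=\abs\cQ+1,\qquad s=\left\lfloor\frac n{K\ell^{12}}\right\rfloor,\qquad s'=\left\lfloor\frac s{\ell^3}\right\rfloor. \]
We have $K,m_1\le n$, and hence $b\in\cO(\log^2n)$.
The constant $\mathbf c$ is chosen last.
We may therefore assume that $n$ and $s$ exceed any given constant and that $s'\ge b$.
Let $X_0$, $\rho$, and $\Lambda$ be as in Theorem~\ref{thm:ramsey}.

\paragraph{Anchors}
We arrange the data around a few points, which we call anchors.

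\begin{lemma}\label{lem:anchors}
One can compute, in expected polynomial time, a set $A\subseteq X_0$ of at most $n/s$ anchors, a set $Y\subseteq X_0\setminus A$ of size $\Omega(n/\log n)$, and a partition of $Y$ into \emph{cells} of fewer than $s$ points, such that
\begin{enumerate}
\item[(a)] every $x\in Y$ has a unique $\rho$-nearest anchor $a_x$, and
\item[(b)] if $x,y\in Y$ and $\rho(x,y)<\rho(x,a_x)$, then $x$ and $y$ lie in the same cell and $a_x=a_y$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $A_0$ contain one point from each inclusion-minimal $\rho$-ball with at least $s$ points.
These balls are disjoint, so $\abs{A_0}\le n/s\le n/4$.
For $x\in X_0\setminus A_0$, the ball $\{y\mid\rho(x,y)<\rho(x,A_0)\}$ misses $A_0$ and thus has fewer than $s$ points.
Each of its points $y$ satisfies $\rho(y,a)=\rho(x,a)$ for all $a\in A_0$.
Hence these balls partition $X_0\setminus A_0$.
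The cells are their intersections with the set $Y$ defined next.

We break ties by isolation, as in \cite{vv}.
Draw $j\in\{1,\dots,\lceil\log_2n\rceil\}$ uniformly, and put each point of $A_0$ into $A$ independently with probability $2^{-j}$.
Let $Y$ consist of those $x\in X_0\setminus A_0$ for which exactly one of the nearest points in $A_0$ is put into $A$.
Then (a) and (b) hold.
If $x$ has $k$ nearest points and $2^{j-1}\le k<2^j$, then $x\in Y$ with probability $k2^{-j}(1-2^{-j})^{k-1}\ge1/(2e)$.
So $\E\abs Y\in\Omega(n/\log n)$.
Since $\abs Y\le n$, half of this expectation is reached after an expected $\cO(\log n)$ trials.
\end{proof}

For $x\in Y$ let $t_x=\norm{x-a_x}$.
We drop anchors to which no point is assigned and set $R_a=\max\{t_x\mid a_x=a\}$.
If $a=a_x$ and $a'$ is another anchor, then $\rho(a,a')=\rho(x,a')>\rho(x,a)\ge t_x$.
Therefore
\begin{equation}\label{eq:sep}
\rho(a,a')>R_a\qquad\text{for all anchors }a\ne a'.
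\end{equation}

\paragraph{Potentials on a Tree}
A \emph{node} is a pair $v=(a,t)$ of an anchor and a radius $t_v=t>0$.
We identify $(a,t)$ with $(a',t)$ if $\rho(a,a')\le t$.
The node $(a,t')$ is \emph{below} $(a,t)$ if $t'\le t$.
This order turns the nodes into a tree, in which the lowest common ancestor of $v=(a,t)$ and $v'=(a',t')$ has radius
\[ \rho(v,v')=\max\{\rho(a,a'),t,t'\}. \]
A point $x\in Y$ is represented by the node $\bar x=(a_x,t_x)$.
We call $v$ and $v'$ \emph{$\vartheta$-near} if $\rho(v,v')\le\vartheta\min\{t_v,t_{v'}\}$.
In that case, the ultrametric inequality shows that $\rho(v,z)$ and $\rho(v',z)$ differ by a factor of at most $\vartheta$, for every node $z$.

All measures on the nodes have finite support, and are non-negative unless we call them signed.
We write $\one_v$ for the unit mass at $v$, $\abs\sigma$ for the total mass of $\sigma$, and $\sigma[v]$ for the mass of the nodes below $v$, including $v$.
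For an exponent $Q>0$, which will be clear from context, the \emph{potential} of a signed measure $\sigma$ is
\[ U_\sigma(v)=\sum_z\sigma(z)\rho(v,z)^{-2/Q}. \]
Let $\cV$ be a finite set of nodes that contains the support of $\sigma$ and is closed under lowest common ancestors.
Let $v^+$ be the parent of $v$ in $\cV$.
The top node gets a formal parent outside $\cV$, with radius $\infty$ and potential $0$.
If $z\in\cV$ is not below $v$, then $\rho(v,z)=\rho(v^+,z)$.
Hence
\begin{equation}\label{eq:flux}
U_\sigma(v)-U_\sigma(v^+)=\sigma[v]\left(t_v^{-2/Q}-t_{v^+}^{-2/Q}\right)\qquad\text{for all }v\in\cV.
\end{equation}

\begin{lemma}[comparison]\label{lem:comparison}
Let $\kappa$ and $\nu$ be non-zero measures on $\cV$.
\begin{enumerate}
\item[(a)] If $U_\kappa\le U_\nu$ on the support of $\kappa$, then $U_\kappa\le U_\nu$ on $\cV$.
\item[(b)] $\displaystyle\frac1{\abs\kappa}\int(U_\nu/U_\kappa)^Q\,d\kappa\le\frac1{\abs\nu}\int(U_\nu/U_\kappa)^Q\,d\nu$.
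\end{enumerate}
\end{lemma}

\begin{proof}
For (a), let $\sigma=\kappa-\nu$ and assume that the maximum of $U_\sigma$ on $\cV$ is positive.
Let $v$ be a maximizer of largest radius.
By \eqref{eq:flux}, $\sigma[v]>0$, and $\sigma[c]\le0$ for all children $c$ of $v$.
So $\sigma(v)>0$ and $v$ lies in the support of $\kappa$, a contradiction.

For (b), fix $\tau>0$ and let $\sigma=\kappa-\tau\nu$.
Every $E\subseteq\cV$ satisfies
\[ \sigma(E)=\sum_{v\in E,\,v^+\notin E}\sigma[v]-\sum_{v\notin E,\,v^+\in E}\sigma[v]. \]
Take $E=\{v\in\cV\mid U_\sigma(v)\le0\}$ and $E'=\cV\setminus E$.
By \eqref{eq:flux}, $\sigma[v]$ has the sign of $U_\sigma(v)-U_\sigma(v^+)$.
Thus the identity gives $\sigma(E)\le0$ and, applied to $E'$, $\sigma(E')\ge0$.
It follows that
\[ \kappa(E)\nu(E')\le\tau\nu(E)\nu(E')\le\nu(E)\kappa(E'), \]
which means $\kappa(E)/\abs\kappa\le\nu(E)/\abs\nu$.
As $\tau$ varies, $E$ runs through the superlevel sets of $(U_\nu/U_\kappa)^Q$.
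Integrating over the levels proves (b).
\end{proof}

\paragraph{Reference Weights}
Next, we bound most of the weights by a power of a potential.
We identify a function $\nu$ on $Y$ with the measure $\sum_x\nu(x)\one_{\bar x}$.
Let $n_0=\abs Y/(2b)\in\Omega(n/\log^3n)$.

\begin{lemma}\label{lem:reference}
For each $Q\in\cQ$ one can compute, in polynomial time, $\nu_Q:Y\to[0,1]$ with $\abs{\nu_Q}=n_0$ and $\tau>0$ such that $W_Q=(U_{\nu_Q}/\tau)^Q$ satisfies
\[ W_Q(\bar x)\ge w(x)\ \text{ if }\nu_Q(x)<1,\qquad W_Q(\bar x)\le w(x)\ \text{ if }\nu_Q(x)>0. \]
\end{lemma}

\begin{proof}
Let $\psi=w^{1/Q}$.
For $Z\subseteq Y$, let $\sigma_Z$ minimize $\sum_{x\in Z}\sigma(x)(\frac12U_\sigma(\bar x)-\psi(x))$ over all $\sigma:Z\to\R_{\ge0}$.
A minimizer exists because all coefficients of the quadratic part are positive.
Its optimality conditions are
\begin{equation}\label{eq:kkt}
U_{\sigma_Z}(\bar x)\ge\psi(x)\ \text{ for all }x\in Z,\text{ with equality if }\sigma_Z(x)>0.
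\end{equation}

We start with $\tau=0$ and $\nu=0$, and maintain two invariants: $U_\nu(\bar x)\ge\tau\psi(x)$ if $\nu(x)<1$, and $U_\nu(\bar x)\le\tau\psi(x)$ if $\nu(x)>0$.
At the beginning of a phase, let $Z$ be the set of points with $\nu(x)<1$ and $U_\nu(\bar x)=\tau\psi(x)$.
Increase $\tau$ at speed $1$ and $\nu$ at speed $\sigma_Z$.
The phase ends when some $\nu(x)$ reaches $1$, or when the first invariant becomes tight for a point outside $Z$.
We stop as soon as $\abs\nu=n_0$.

By \eqref{eq:kkt}, the first invariant is always preserved, and the second is preserved in the first phase.
At the beginning of a later phase, $\tau>0$ and $U_{\sigma_Z}=U_\nu/\tau$ on the support of $\sigma_Z$.
By Lemma~\ref{lem:comparison}(a), $U_{\sigma_Z}\le U_\nu/\tau$ at all nodes $\bar x$.
So a point with $U_\nu(\bar x)\le\tau\psi(x)$ keeps this property.
This proves the second invariant.
It also shows that, after the first phase, a point leaves $Z$ only when $\nu(x)$ reaches $1$.
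Hence there are $\cO(n)$ phases.

It remains to solve \eqref{eq:kkt} for $Z\neq\emptyset$.
Let $\cV$ consist of the nodes $\bar x$ and their lowest common ancestors.
By \eqref{eq:flux}, the signed measure with potential $U\in\R^\cV$ is $\mathcal LU$, for a matrix $\mathcal L$ with non-positive off-diagonal entries.
Let $\psi^*(v)=\max\{\psi(x)\mid x\in Z,\bar x=v\}$, with $\max\emptyset=0$.
Then \eqref{eq:kkt} amounts to $U\ge\psi^*$, $\mathcal LU\ge0$, and $\langle U-\psi^*,\mathcal LU\rangle=0$.
For such matrices, Chandrasekaran's algorithm solves this complementarity problem using at most $\abs\cV$ linear systems \cite{chandra}.
\end{proof}

Let $Y_1=\{x\in Y\mid\nu_Q(x)<1\text{ for all }Q\in\cQ\}$.
Then $\abs{Y_1}\ge\abs Y-bn_0=\abs Y/2$.

\paragraph{Groups, Pieces, and Blocks}
For an anchor $a$ and an integer $i$, the \emph{ring} $(a,i)$ is the set of all $x\in Y_1$ with $a_x=a$ and $2^i\le t_x<2^{i+1}$.
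We split each ring greedily into \emph{groups} of fewer than $2s$ points, keeping points of the same cell together, so that at most one of its groups has fewer than $s$ points.
A group is \emph{inner} if it has fewer than $s$ points and $2^i\le R_a/n^2$.
All other groups are \emph{outer}.

A \emph{piece} is either a single outer group or the union of all inner groups of one anchor.
There are at most $n/s+\abs A(2\log_2n+2)$ pieces.
In each piece $P$ we \emph{freeze} the $s'$ heaviest points, or all points if there are fewer.
Let $\omega_P$ be the smallest frozen weight.
We sort the remaining points of $P$ by $t_x$ and cut them into \emph{blocks} of $b$ consecutive points, leaving out fewer than $b$ points at the end.
Points in blocks are \emph{active}.
For an active point $x\in P$ we have
\begin{equation}\label{eq:cap}
w(x)\le\hat W_Q(x):=\min\{W_Q(\bar x),\omega_P\}\qquad\text{for all }Q\in\cQ.
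\end{equation}

\begin{algorithm}[ht]
\DontPrintSemicolon
\caption{\textsc{Reduce}}\label{alg:reduce}
\KwIn{$(X,w)$, $K$, $m_1$, $\delta$}
Compute the anchors, the reference weights, and the blocks\;
\For{each block $B$}{
Choose $z\in\R^B$ with $\max_x\abs{z_x}=1$ and $\sum_{x\in B}z_xw(x)/\hat W_Q(x)=0$ for all $Q\in\cQ$\;
Draw an independent uniform sign $\eta_B$ and set $\xi_x=\eta_Bz_x$ for $x\in B$\;
}
Set $\xi_x=0$ for all other points of $X$\;
\lIf{fewer than half of the blocks contain a point with $\xi_x=-1$}{$\xi\gets-\xi$}
\Return{$w'=(1+\xi)w$}
\end{algorithm}

\paragraph{Size and Runtime}
The vector $z$ in Algorithm~\ref{alg:reduce} exists because a block has more points than there are equations.
At most $(s'+b)\cdot\cO(n\log(n)/s)\subseteq\cO(n/\ell^2)$ points of $Y_1$ are not active.
So there are at least $\abs Y/(4b)$ blocks, and at least half of them lose a point.
Thus $w'\ge0$ vanishes on $\Omega(n/\log^3n)$ points.
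The algorithm uses the coordinates only to compute pairwise distances, and all steps take expected polynomial time.

\subsection{The Error of the Reduction Step}

\paragraph{The Random Event}
We first isolate the only property of the signs that we need.
It involves neither the means nor the fuzzifier.
A \emph{hinge} is a function $x\mapsto(1-\norm{x-\mu}^2/R^2)_+$ with $\mu\in\R^D$ and $R>0$.
Let $\cC$ be the class of all functions $(T-p)_+$, where $T\in[0,1]$ and $p$ is a non-negative mixture of hinges with total mass at most $1$.

\begin{lemma}\label{lem:event}
With probability at least $1-\delta/n^2$, all groups $G$ and all $\varphi\in\cC$ satisfy
\[ \Big\vert\sum_{x\in G}\xi_xw(x)\varphi(x)\Big\vert\lesssim\sqrt s\cdot\max\{w(x)\mid x\in G\text{ active}\}. \]
\end{lemma}

\begin{proof}
Consider any $k\le n$ points $x_1,\dots,x_k$, and identify functions with their vectors of values.
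Take a hinge that is positive at some $x_j$, so that $\norm{\mu-x_j}<R$.
It vanishes outside $I=\{i\mid\norm{x_i-x_j}\le2R\}$.
Let $R_I=\max_{i\in I}\norm{x_i-x_j}$ and $y_i=(x_i-x_j)/R_I$, with $y_i=0$ if $R_I=0$.
For $i\in I$,
\[ 1-\frac{\norm{x_i-\mu}^2}{R^2}=\Big(1-\frac{\norm{\mu-x_j}^2}{R^2}\Big)-\frac{R_I^2}{R^2}\norm{y_i}^2+\frac{2R_I}R\Big\langle y_i,\frac{\mu-x_j}R\Big\rangle. \]
This is the inner product of $(1,\norm{y_i}^2,y_i)$ with a vector of norm at most $6$.
By Theorem~\ref{thm:signs}(a) and the Cauchy--Schwarz inequality, the hinges with a given pair $(j,I)$ have $\E Z\le12\sqrt{3k}$.
There are at most $k^2$ such pairs.
By Theorem~\ref{thm:signs}(b) and a union bound, the class of all hinges has $\E Z\in\cO(\sqrt{k\ell})$.
Passing to mixtures does not increase $Z$, and the constant $T$ adds at most $\sqrt k$ to its expectation.
For fixed $c_i\in[-1,1]$, we now apply Theorem~\ref{thm:signs} with $\psi_i(t)=c_it_+$.
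It yields $\sup_{\varphi\in\cC}\abs{\sum_i\eta_ic_i\varphi(x_i)}\in\cO(\sqrt{k\ell})$ with probability at least $1-\delta/n^3$.

Split the active points of each group into $b$ sets according to their position in their block.
Within one such set the signs are independent, and the bound applies with $k<2s$.
There are at most $n$ non-empty sets in total, so a union bound proves the claim.
Replacing $\xi$ by $-\xi$ does not affect it.
\end{proof}

From now on we assume that this event occurs.
Fix $m=q+1\in[m_0,m_1]$ and a set $M$ of at most $K$ means, and let $F=\phi_m(X,w,M)$.
By continuity, we may assume $M\cap X=\emptyset$.
Choose $Q\in\cQ$ with $Q\le q\le(1+1/\ln n)Q$.
All potentials below have exponent $Q$, and we drop the index from $\nu_Q$, $W_Q$, and $\hat W_Q$.
By \eqref{eq:cost}, we have to bound $\sum_x\xi_xw(x)f(x)$.

\paragraph{Replacing Means by Nodes}
For $\mu\in M$, let $a_\mu$ be an anchor of smallest Euclidean distance $t_\mu$ to $\mu$, and let $\bar\mu=(a_\mu,t_\mu)$.
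We say that $\mu$ is \emph{close} to $x\in Y$ if $\norm{x-\mu}<t_x/(4\Lambda)$.

\begin{lemma}\label{lem:geometry}
Let $\mu\in M$, $a\in A$, $t>0$, and $x\in Y$.
\begin{enumerate}
\item[(a)] $\frac12\max\{t,\norm{\mu-a}\}\le\rho((a,t),\bar\mu)\le2\Lambda\max\{t,\norm{\mu-a}\}$.
\item[(b)] If $a_\mu\ne a$, then $\norm{\mu-a}>R_a/(2\Lambda)$.
\item[(c)] If $\mu$ is not close to $x$, then $\max\{t_x,\norm{\mu-a_x}\}\le5\Lambda\norm{x-\mu}$.
\item[(d)] If $\mu$ is close to $x$, then $\bar x$ and $\bar\mu$ are $8\Lambda^2$-near.
The points to which $\mu$ is close lie in one cell and meet at most two groups.
\end{enumerate}
\end{lemma}

\begin{proof}
We have $t_\mu\le\norm{\mu-a}\le t_\mu+\rho(a,a_\mu)$ and $\rho(a,a_\mu)\le2\Lambda\norm{\mu-a}$.
This gives (a) and, with \eqref{eq:sep}, also (b).
Part (c) is the triangle inequality.

Let $\mu$ be close to $x$.
Every anchor has Euclidean distance at least $t_x/\Lambda$ from $x$, so $t_\mu\ge t_x/(2\Lambda)$.
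Moreover, $\frac34t_x<\norm{\mu-a_x}<\frac54t_x$, so (a) gives $\rho(\bar x,\bar\mu)\le4\Lambda t_x$.
Thus the two nodes are $8\Lambda^2$-near.
If $\mu$ is also close to $y$, say with $t_y\le t_x$, then $\rho(x,y)<t_x/2<\rho(x,a_x)$.
So $x$ and $y$ share their cell and their anchor, and $t_x<\frac53t_y$.
Hence at most two rings are involved, with one group in each.
\end{proof}

We approximate $f$ by a radial cost $g$ and a tree cost $h$:
\[ g(a,t)=\Big(\sum_{\mu\in M}\max\{t,\norm{\mu-a}\}^{-2/q}\Big)^{-q},\qquad
h(v)=\Big(\sum_{\mu\in M}\rho(v,\bar\mu)^{-2/q}\Big)^{-q}. \]
Both are non-decreasing in the radius.
By Lemma~\ref{lem:geometry}(a) and (c),
\begin{equation}\label{eq:fgh}
g(a,t)\le4h(a,t),\qquad\text{and}\qquad h(\bar x)\lesssim f(x)\ \text{ if no mean is close to }x.
\end{equation}
Let $\cV$ consist of all nodes $\bar x$ and $\bar\mu$ and their lowest common ancestors, and let $\kappa_0=\sum_\mu\one_{\bar\mu}$.
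The next lemma explains why the few exponents in $\cQ$ suffice for all fuzzifiers.

\begin{lemma}[change of exponent]\label{lem:exponent}
There is a measure $\kappa\ge\kappa_0$ on $\cV$ with $\abs\kappa\le eK$ and $h=U_\kappa^{-Q}$ on $\cV$.
Moreover, $\kappa[v]=0$ if $\kappa_0[v]=0$, and $\kappa[v]\ge1$ otherwise.
\end{lemma}

\begin{proof}
Let $\alpha=q/Q$ and $\Phi=h^{-1/q}$.
We need $U_\kappa=\Phi^\alpha$.
Parametrize the edge from $v$ to $v^+$ by the radius $t$, and put $y=t^{-2/q}$ and $u=y^\alpha=t^{-2/Q}$.
On this edge, $\Phi$ is affine in $y$ with slope $\kappa_0[v]$.
So $d\Phi^\alpha/du=(\Phi/y)^{\alpha-1}\kappa_0[v]$.
By the mean value theorem,
\[ \Phi^\alpha(v)-\Phi^\alpha(v^+)=\gamma_v\kappa_0[v]\left(t_v^{-2/Q}-t_{v^+}^{-2/Q}\right), \]
where $\gamma_v$ is the value of $(\Phi/y)^{\alpha-1}$ at an interior point of the edge.
The ratio $\Phi/y=\sum_\mu(t/\rho((a,t),\bar\mu))^{2/q}$ is non-decreasing in $t$, and on the edge it lies between $\kappa_0[v]$ and $K$.
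Hence $\gamma_c\le\gamma_v\le K^{1/\ln n}\le e$ for every child $c$ of $v$, and $\gamma_v\ge1$ if $\kappa_0[v]>0$.
Summing over the children $c$ of $v$, define
\[ \kappa(v)=\gamma_v\kappa_0[v]-\sum_c\gamma_c\kappa_0[c]\ \ge\ \gamma_v\kappa_0(v)\ \ge\ \kappa_0(v). \]
Then $\kappa[v]=\gamma_v\kappa_0[v]$, and \eqref{eq:flux} gives $U_\kappa=\Phi^\alpha$ on $\cV$.
\end{proof}

\paragraph{Charging the Means}
Let $H=Wh$.
For $x\in Y_1$, the value $H(\bar x)$ bounds the weighted tree cost $w(x)h(\bar x)$.
Our key lemma shows that $H$ is small at the means, and that this remains true if we redistribute their mass slightly.
We call a measure $\kappa'$ on $\cV$ \emph{admissible} if $\abs{\kappa'}\le2\abs\kappa$ and $\frac14\le(U_{\kappa'}/U_\kappa)^Q\le4$ on $\cV$.

\begin{lemma}[charging]\label{lem:charging}
Every admissible $\kappa'$ satisfies $\int H\,d\kappa'\lesssim F/s$.
Furthermore,
\[ \sum_{\mu\in M}H(\bar\mu)\lesssim F/s\qquad\text{and}\qquad\sum_{x\in Y_1}w(x)h(\bar x)\lesssim F. \]
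\end{lemma}

\begin{proof}
Let $I=\int H\,d\nu$.
On $\cV$ we have $H=\tau^{-Q}(U_\nu/U_\kappa)^Q$.
Lemma~\ref{lem:comparison}(b), applied to $\kappa'$ and $\nu$, gives
\begin{equation}\label{eq:charge}
\int H\,d\kappa'\le16\frac{\abs{\kappa'}}{n_0}I\le\frac{32eK}{n_0}I.
\end{equation}
Since $\kappa\ge\kappa_0$ is admissible, this also bounds $\sum_\mu H(\bar\mu)$.
Let $Y_c$ be the set of points of $Y$ to which some mean is close.
The values of $H$ at $\vartheta$-near nodes differ by a factor of at most $\vartheta^4$.
So Lemma~\ref{lem:geometry}(d) yields
\[ \sum_{x\in Y_c}H(\bar x)\le s(8\Lambda^2)^4\sum_{\mu\in M}H(\bar\mu)\le\cO\Big(\frac{sK\Lambda^8}{n_0}\Big)I\le\cO(1/\ell)\,I\le\frac I2. \]
By Lemma~\ref{lem:reference} and \eqref{eq:fgh}, every $x\in Y\setminus Y_c$ satisfies $\nu(x)H(\bar x)\le w(x)h(\bar x)\lesssim w(x)f(x)$.
As $\nu(x)\le1$, we obtain $I\le I/2+\ell^{\cO(1)}F$, that is, $I\lesssim F$.
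The first two claims now follow from \eqref{eq:charge} and $K/n_0\le1/s$.
In the last sum, the points of $Y_c$ contribute at most $I/2$, and the others contribute $\lesssim F$.
\end{proof}

\paragraph{The Error on One Group}
For $B\subseteq Y_1$, let $\lambda(B)$ be the maximum of $\hat W(x)h(\bar x)$ over the active points $x\in B$, or $0$ if there are none.
For a group $G$, let $j_G$ be the number of means that are close to some point of $G$.

\begin{lemma}\label{lem:group}
Every group $G$ satisfies $\abs{\sum_{x\in G}\xi_xw(x)f(x)}\lesssim\sqrt s\,(1+j_G)\lambda(G)$.
\end{lemma}

\begin{proof}
We write $f$ on $G$ as a mixture of functions from $\cC$.
Let $G$ lie in the ring $(a,i)$.
Put $d_\mu=\max\{2^i,\norm{\mu-a}\}$ and $y_\mu(x)=\norm{x-\mu}^2/(3d_\mu)^2$, which lies in $(0,1]$ for $x\in G$.
Let $\theta_\mu$ be proportional to $d_\mu^{-2/q}$, with $\sum_\mu\theta_\mu=1$.
Define
\[ \chi_\mu(y)=q\theta_\mu(y^{-1/q}-1)_+\qquad\text{and}\qquad\zeta(T)=(1+T/q)^{-q}. \]
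Then, for $x\in G$,
\begin{equation}\label{eq:mixture}
\frac{f(x)}{9g(a,2^i)}=\zeta\Big(\sum_\mu\chi_\mu(y_\mu(x))\Big)=\int_0^\infty\zeta''(T)\Big(T-\sum_\mu\chi_\mu(y_\mu(x))\Big)_+dT.
\end{equation}
Here $\zeta''\ge0$ and $\int_0^\infty(1+T)\zeta''(T)\,dT=-\zeta'(0)+\zeta(0)=2$, regardless of $q$.

Fix $T>0$.
We obtain $\tilde\chi_\mu$ from $\chi_\mu$ by replacing it on $[0,y_\mu^*]$ with its tangent at a point $y_\mu^*\in(0,1)$.
Since $-y\chi_\mu'(y)=\theta_\mu+\chi_\mu(y)/q$ on $(0,1)$, we have
\[ \tilde\chi_\mu(0)=\theta_\mu+(1+1/q)\chi_\mu(y_\mu^*). \]
The function $\tilde\chi_\mu$ is convex, non-increasing, and zero on $[1,\infty)$.
Hence $\tilde\chi_\mu(y_\mu(\cdot))$ is a non-negative mixture of hinges with total mass $\tilde\chi_\mu(0)$.

If $\mu$ is close to no point of $G$, we take $y_\mu^*=(15\Lambda)^{-2}$.
By Lemma~\ref{lem:geometry}(c), no value on $G$ changes.
The quantity $q((15\Lambda)^{2/q}-1)$ is decreasing in $q$, and $q\ge m_0-1$.
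So $\tilde\chi_\mu(0)\lesssim\theta_\mu$.

For the other $j_G$ means, we define $y_\mu^*$ by $\chi_\mu(y_\mu^*)=T$.
Then $\tilde\chi_\mu(0)\in\cO(1+T)$.
Wherever $\chi_\mu$ and $\tilde\chi_\mu$ differ, both are at least $T$.

Consequently, the replacement leaves the positive part in \eqref{eq:mixture} unchanged.
This positive part therefore equals $c_T\varphi_T$ on $G$, with $\varphi_T\in\cC$ and $0<c_T\lesssim(1+j_G)(1+T)$.
We apply Lemma~\ref{lem:event} and integrate over $T$.
The claim follows because $w(x)g(a,2^i)\le4\lambda(G)$ for active $x\in G$, by \eqref{eq:cap} and \eqref{eq:fgh}.
\end{proof}

\paragraph{Stretches}
There may be too many inner groups to sum this bound over all of them.
We use it only for those that have a mean at their own scale.
An inner group in the ring $(a,i)$ is \emph{touched} by $\mu$ if $2^i/n\le\norm{\mu-a}\le2^{i+1}n$.
In that case $\norm{\mu-a}\le2R_a/n$, so $a_\mu=a$ by Lemma~\ref{lem:geometry}(b).
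In particular, each mean touches $\cO(\log n)$ groups.

The \emph{level} of a node is $\lev(v)=\lfloor(Q+1)\kappa[v]\rfloor$.
For each anchor, we partition the active points $x$ of its inner groups according to $\lev(\bar x)$.
We call the parts \emph{stretches}.
Each stretch is consecutive in the sorted order of its piece.

\begin{lemma}\label{lem:stretches}
We have $\sum_J\lambda(J)\lesssim(Q+1)F/s$, where $J$ ranges over all stretches.
Each stretch meets $\cO(\log n)$ touched groups.
\end{lemma}

\begin{proof}
Let $J$ have level $0$ and lie in the piece $P$, and let $x\in J$.
No node $\bar\mu$ is below $\bar x$, so $h(a_x,t)$ is constant for $t\le t_x$.
Thus $h(\bar x)\le h(\bar y)$ for all $y\in P$.
Comparing with the frozen points gives $\lambda(J)\le\frac1{s'}\sum_{y\in P}w(y)h(\bar y)$.
By Lemma~\ref{lem:charging}, the stretches of level $0$ contribute $\lesssim F/s$ in total.

For each stretch $J$ of positive level, let $v_J$ be the node of a point attaining $\lambda(J)$.
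We construct an admissible measure with mass at least $1/(Q+1)$ at every $v_J$.
Let $\Gamma_a=\{(a,t)\in\cV\mid t\le R_a\}$.
By \eqref{eq:sep}, these paths are disjoint, and all nodes of $\cV$ below a node of $\Gamma_a$ belong to $\Gamma_a$.
Any node of $\cV$ outside $\Gamma_a$ has either all or none of $\Gamma_a$ below it.
Let $\kappa'=\kappa$ outside the paths.
For $v\in\Gamma_a$, prescribe
\[ \kappa'[v]=\frac{\lev(v)+\iota(v)}{Q+1}, \]
where $\iota(v)=1$ if some $v_J$ of level $\lev(v)$ is below $v$, and $\iota(v)=0$ otherwise.
These values are non-decreasing along $\Gamma_a$ and rise by at least $1/(Q+1)$ at each $v_J$.
So they define a measure with the desired masses.

On the paths, $\kappa'[v]=0$ if $\kappa[v]=0$.
Otherwise $\kappa[v]\ge1$, and the two values differ by at most $1/(Q+1)$.
Hence $\kappa'[v]\in[1\pm\frac1{Q+1}]\kappa[v]$ on the paths, and therefore on all of $\cV$.
By \eqref{eq:flux}, $U_{\kappa'}\in[1\pm\frac1{Q+1}]U_\kappa$, so $(U_{\kappa'}/U_\kappa)^Q\in[1/e,e]$.
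Thus $\kappa'$ is admissible, and Lemma~\ref{lem:charging} gives $\sum_JH(v_J)\lesssim(Q+1)F/s$.
Since $\lambda(J)\le H(v_J)$, the first claim follows.

Finally, let $t_1\le t_2$ be the extreme radii in a stretch with anchor $a$.
No mean with $a_\mu=a$ has $t_\mu\in(t_1,t_2]$, since $\kappa(\bar\mu)\ge1$ would change the level.
So every point of the stretch that lies in a touched group has $t_x\le2nt_1$ or $t_x\ge t_2/(2n)$.
This leaves $\cO(\log n)$ rings, each with at most one inner group.
\end{proof}

We call a group \emph{critical} if it is outer or touched.

\begin{lemma}[critical groups]\label{lem:critical}
$\sum_{G\text{ critical}}(1+j_G)\lambda(G)\lesssim F/s$.
\end{lemma}

\begin{proof}
The nodes of any two points in a group are $2$-near.
So $\lambda(G)\lesssim H(\bar\mu)$ whenever $\mu$ is close to a point of $G$.
Lemmas~\ref{lem:geometry}(d) and~\ref{lem:charging} give $\sum_Gj_G\lambda(G)\lesssim F/s$.

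An outer group is a piece, and $h$ varies on it by a factor of at most $4$.
Comparing with its frozen points gives $\lambda(G)\le\frac4{s'}\sum_{y\in G}w(y)h(\bar y)$.
By Lemma~\ref{lem:charging}, these terms sum to $\lesssim F/s$.

It remains to sum $\lambda(G)$ over the touched groups.
If $Q<\ln n$, then Lemma~\ref{lem:stretches} bounds this sum by $\cO(\log n)\sum_J\lambda(J)\lesssim F/s$.

Let $Q\ge\ln n$.
For each mean $\mu$, let $v_\mu$ maximize $H$ among the nodes of points in groups touched by $\mu$.
If there are none, let $v_\mu=\bar\mu$.
The sum is at most $\cO(\log n)\sum_\mu H(v_\mu)$.
Put $\beta=1/(54\ln n)$ and
\[ \kappa'=\kappa+\beta\sum_{\mu\in M}(\one_{v_\mu}-\one_{\bar\mu})\ \ge\ \beta\sum_{\mu\in M}\one_{v_\mu}. \]
The nodes $v_\mu$ and $\bar\mu$ are $n^2$-near, and $e^{4y}-1\le54y$ for $y\in[0,1]$.
Therefore
\[ \abs{U_{\kappa'}-U_\kappa}\le\beta(n^{4/Q}-1)U_{\kappa_0}\le U_\kappa/Q. \]
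As $Q\ge2$, the measure $\kappa'$ is admissible.
Lemma~\ref{lem:charging} yields $\sum_\mu H(v_\mu)\lesssim F/s$.
\end{proof}

On the remaining points, the equations solved in Algorithm~\ref{alg:reduce} make the errors cancel.

\begin{lemma}[untouched groups]\label{lem:untouched}
Let $J$ be a stretch, and let $J'$ be the set of its points that lie in untouched groups.
Then $\abs{\sum_{x\in J'}\xi_xw(x)f(x)}\lesssim\lambda(J)$.
\end{lemma}

\begin{proof}
Let $a$ be the anchor of $J$.
For $x\in J'$ and every $\mu$, the numbers $t_x$ and $\norm{\mu-a}$ differ by a factor of more than $n$.
So $\norm{x-\mu}\in[1\pm1/n]\max\{t_x,\norm{\mu-a}\}$ and $f(x)\in[1\pm3/n]\,g(a,t_x)$.
By \eqref{eq:cap} and \eqref{eq:fgh}, replacing $f$ by $g$ changes the sum by at most $12\lambda(J)$.

By Lemma~\ref{lem:stretches}, $J'$ consists of $\cO(\log n)$ runs of consecutive active points.
On one run, we have to bound
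\begin{equation}\label{eq:run}
\sum_x\frac{\xi_xw(x)}{\hat W(x)}\cdot\hat W(x)g(a,t_x).
\end{equation}
The first factors lie in $[-1,1]$ and sum to zero on every block.
So their partial sums have absolute value at most $2b$.
For a sequence $c$, let $\norm c_*=\max_i\abs{c_i}+\sum_i\abs{c_{i+1}-c_i}$.
Summation by parts bounds \eqref{eq:run} in absolute value by $2b\Vert\hat Wg\Vert_*$.
This norm is submultiplicative.
If a non-negative sequence consists of two monotone parts, then its norm is at most three times its maximum.

Let $t_1\le t_2$ be the extreme radii in $J$.
We regard functions of $t\in[t_1,t_2]$ as functions of $u=t^{-2/Q}$.
A potential $U_\sigma(a,t)$ is a non-negative combination of functions $\min\{u,\text{const}\}$, and hence is concave.
So $U_\kappa$ and $\hat W^{1/Q}=\min\{U_\nu/\tau,\omega_P^{1/Q}\}$ are concave, where $P$ is the piece containing $J$.
The slope of $U_\kappa$ lies between $\kappa[(a,t_1)]$ and $\kappa[(a,t_2)]$.
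These numbers are both zero, or they are both at least $1$ and differ by less than $1/(Q+1)$.
Thus the affine function
\[ L(u)=U_\kappa(a,t_2)+\kappa[(a,t_2)]\left(u-t_2^{-2/Q}\right) \]
satisfies $U_\kappa\le L\le(1+\frac1{Q+1})U_\kappa$.
At the points of $J$ we have
\[ \hat Wg=\Big(\frac{\hat W^{1/Q}}L\Big)^Q\cdot\Big(\frac L{U_\kappa}\Big)^Q\cdot\frac gh. \]
The three factors are at most $\lambda(J)$, $e$, and $4$, respectively.
A positive concave function divided by a positive affine function has intervals as its superlevel sets.
So each of the first two factors consists of two monotone parts.

For the third factor, note that $t<2R_a/n^2$.
The means with $a_\mu=a$ contribute the same monotone function $\Psi(t)$ to the sums defining $g$ and $h$.
By Lemma~\ref{lem:geometry}(b) and \eqref{eq:sep}, all other means contribute constants.
So $g/h=((\Psi+c_1)/(\Psi+c_2))^q$ with constants $c_1,c_2\ge0$, which is monotone.
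Altogether, $\Vert\hat Wg\Vert_*\in\cO(\lambda(J))$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:reduce}]
We have already bounded the runtime and the number of removed points.
Every active point lies in a critical group or in one of the sets $J'$.
By Lemmas~\ref{lem:group}--\ref{lem:untouched},
\[ \Big\vert\sum_{x\in X}\xi_xw(x)f(x)\Big\vert
\lesssim\sqrt s\sum_{G\text{ critical}}(1+j_G)\lambda(G)+\sum_J\lambda(J)
\lesssim\Big(\frac1{\sqrt s}+\frac{Q+1}s\Big)F. \]
We have $Q+1\le m_1$ and $1/s\lesssim K/n$.
The event of Lemma~\ref{lem:event} does not depend on $M$ or $m$, so the bound holds for all of them at once.
\end{proof}

\section{Lower Bounds}\label{sec:lower}

\begin{theorem}\label{thm:lower}
Let $K\ge2$, $m>1$, and $0<\epsilon\le1/50$.
There is a data set $(X,w)$ such that every $\epsilon$-coreset $S\subseteq X$ for the fuzzifier $m$ has size $\Omega(Km/\epsilon+K/\epsilon^2)$.
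The hidden constant is absolute.
\end{theorem}

For $m<2$ the second term dominates.
So the theorem follows from the next two lemmas.
The first rests on a simple effect.
Seen from far away, two means reduce the cost of a point by a factor $2^{-q}$ compared with one mean.
A second mean thus nearly switches off all points beyond it, and by moving it we can read off prefix sums of the data.

\begin{lemma}\label{lem:line}
If $m\ge2$, there is a data set on the real line for which every $\epsilon$-coreset, whether or not it consists of input points, has at least $K(m-1)/(600\epsilon)$ points.
\end{lemma}

\begin{proof}
Let $k=\lfloor K/2\rfloor$, $\gamma=32\epsilon$, and $I=\lfloor q\ln(2)/\gamma\rfloor\ge q/(100\epsilon)$.
Put $v_i=(1+\gamma)^i$, so that $v_I\le2^q$.
Let $L$ be large.
All asymptotic notation in this proof refers to $L\to\infty$ with $K$, $m$, and $\epsilon$ fixed.
For $j=1,\dots,k$ let $o_j=jL^{8I}$.
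The data set consists of the points $o_j+L^{4i}$ with weights $v_iL^{-8i}$, for $i=1,\dots,I$.
The \emph{windows}
\[ B_{j,i}=\{y\mid L^{4i-2}<\abs{y-o_j}<L^{4i+2}\} \]
are pairwise disjoint.
We claim that, for each $i$, a coreset $S$ meets at least $k/2$ of the windows $B_{1,i},\dots,B_{k,i}$.
Then $\abs S\ge kI/2$, which proves the lemma.

Assume that the claim fails for $i$.
Let $M$ consist of the means $o_j$ and $o_j+L^{4i-1}$ for all $j$.
Obtain $M'$ by moving the second mean to $o_j+L^{4i+1}$ for every $j$ with $S\cap B_{j,i}=\emptyset$.

Consider such an index $j$ and a point $y\in S$ with $d=\abs{y-o_j}>0$.
Both before and after the move, the two means of index $j$ contribute $(1+o(1))d^{-2/q}$ to the sum in \eqref{eq:cost} if $d\le L^{4i-2}$, and $(2+o(1))d^{-2/q}$ if $d\ge L^{4i+2}$.
Points of $S$ that coincide with a mean cost nothing in both solutions.
Hence $\phi_m(S,w_S,M')=(1+o(1))\phi_m(S,w_S,M)$, uniformly over all such $S$.

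On the other hand, let
\[ c_i=\sum_{l\le i}v_l+2^{-q}\sum_{i<l\le I}v_l. \]
The cost of the input points with index $j$ tends to $c_i$ if their second mean was moved, and to $c_{i-1}$ otherwise.
We have
\[ c_i-c_{i-1}=(1-2^{-q})v_i\ge\frac{v_i}2,\qquad c_{i-1}\le\frac{v_i+2^{-q}v_{I+1}}\gamma\le\frac{2v_i}\gamma. \]
At least half of the second means were moved.
Therefore
\[ \frac{\phi_m(X,w,M')}{\phi_m(X,w,M)}\ge1+\frac\gamma8-o(1)=1+4\epsilon-o(1). \]
The coreset property bounds this ratio by $\frac{1+\epsilon}{1-\epsilon}+o(1)\le1+3\epsilon+o(1)$, a contradiction.
\end{proof}

The second term comes from the standard simplex instance, which is used for $K$-means in \cite{clss}.

\begin{lemma}
There is an unweighted data set $X$ for which every $\epsilon$-coreset $S\subseteq X$ has $\Omega(K/\epsilon^2)$ points.
\end{lemma}

\begin{proof}
Let $D=\lfloor1/(40\epsilon^2)\rfloor$, let $e_1,\dots,e_D$ be the standard basis, and let $X=\{o_j+e_i\mid j\le K,\ i\le D\}$.
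For unit vectors $z_j$, consider the means $o_j+z_j$.
As the points $o_j$ move apart, $f(o_j+e_i)=(1-o(1))\norm{e_i-z_j}^2$ uniformly.
Define $y_j\in\R^D$ by $y_j(i)=1-w_S(o_j+e_i)$, with $w_S=0$ outside $S$.
If the $o_j$ are far enough apart, the coreset property implies
\[ \Big\vert\sum_{j,i}y_j(i)\norm{e_i-z_j}^2\Big\vert\le3\epsilon\sum_{j,i}\norm{e_i-z_j}^2. \]
Using this for $(z_j)_j$ and for $(-z_j)_j$ gives $\sum_j\langle y_j,z_j\rangle\le3\epsilon KD$.
Hence $\sum_j\norm{y_j}\le3\epsilon KD$.
If $S$ misses $n_j$ points of index $j$, then $\norm{y_j}\ge\sqrt{n_j}\ge n_j/\sqrt D$.
So $\abs S\le KD/2$ would imply $D\ge1/(36\epsilon^2)$, which is false.
\end{proof}

\section{Applications}\label{sec:appl}

\subsection{Choosing the Fuzzifier}

Theorem~\ref{thm:upper} allows us to compress the data first and to choose $m\in[m_0,m_1]$ afterwards, even by inspecting the coreset.
For every such choice, an $\alpha$-approximate solution on the coreset is $\alpha\frac{1+\epsilon}{1-\epsilon}$-approximate on the input.
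Likewise, one coreset approximates every objective met by a method that varies $m$ within this range.
An upper bound on $m$ is indispensable, as we see by letting $m$ grow in Lemma~\ref{lem:line}.

\begin{corollary}\label{cor:universal}
No function of $K$, $D$, and $\epsilon$ bounds the size needed for a coreset that is valid for all $m\ge2$.
This holds already for $K=2$, $D=1$, and $\epsilon=1/50$.
\end{corollary}

\subsection{Streaming Model}

\begin{corollary}
Given $N$ and a stream of at most $N$ points, one can maintain, with probability at least $1-\delta$, a set that is an $\epsilon$-coreset of the points seen so far for all $m\in[m_0,m_1]$.
The algorithm stores
\[ \left(\frac{Km_1}\epsilon+\frac K{\epsilon^2}\right)\log^{\cO(1)}\left(\frac{NKm_1}{\epsilon\delta}\right) \]
weighted points.
Its working memory and its expected amortized update time are $D\cdot\mathrm{poly}(K,m_1,1/\epsilon,\log(N/\delta))$.
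\end{corollary}

\begin{proof}
We use the merge-and-reduce technique \cite{bentley,hpm}.
Let $n^*$ be the size bound of Theorem~\ref{thm:upper} for accuracy $\epsilon/(2\log_2(2N))$ and failure probability $\delta/N$.
Collect the stream into summaries of $\lceil n^*\rceil$ points, which have rank $0$.
Whenever two summaries have the same rank, apply Theorem~\ref{thm:upper} to their union, and give the result the next rank.
There are at most $N$ such calls, each on $\cO(n^*)$ points, and at most $\log_2(2N)$ ranks.
For every $m$, a union of coresets is a coreset of the union, and errors multiply along the ranks.
So the stored points form the desired coreset.
\end{proof}

In particular, running this algorithm and applying Theorem~\ref{thm:upper} once more to its output, both with $\epsilon/3$ and $\delta/2$, gives a coreset of size $\tilde\cO(Km_1/\epsilon+K/\epsilon^2)$ in time near-linear in $N$.

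\section{Discussion and Outlook}

We determined, up to logarithmic factors, how many input points a coreset for fuzzy $K$-means needs as a joint function of $K$, $\epsilon$, and the fuzzifier.
The factor $K^{m-1}$ between the hard and the fuzzy cost plays no role in the answer.
We made no attempt to keep the power of the logarithm small, and the construction is not practical as it stands.

Three questions remain.
First, our constants deteriorate as $m_0$ approaches $1$.
Some deterioration is unavoidable.
Once $K^{m-1}\le1+\epsilon$, a fuzzy $\epsilon$-coreset is an $\cO(\epsilon)$-coreset for $K$-means, so the larger lower bound of \cite{hlw} applies.
How does the optimal size pass from one regime to the other?
Second, our bound $\Omega(K/\epsilon^2)$ is proved only for subsets of the input.
Can coresets that use other points be smaller?
Finally, the weights in Lemma~\ref{lem:line} span a range that grows rapidly with $m$.
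How large must a coreset for all $m\ge2$ be if the input consists of $N$ unweighted points?

\end{document}
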